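# Zooming against an Adversary: A Short Proof of the Regret Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Lipschitz bandits, the arms form a metric space and nearby arms earn similar rewards. Podimata and Slivkins showed that the discretization of this space can adapt to the instance even when rewards are adversarial. Their algorithm has regret $\widetilde O(T^{(z+1)/(z+2)})$ with high probability, where $z$ is the unknown adversarial zooming dimension.

We give a short, self-contained proof of all three bounds in their main theorem, with the same definition of the dimension. The proof has five lemmas. It needs no zooming invariant, no analysis of node lifespans or probability mass, and no preliminary worst-case count of the nodes. The printed theorem requires three corrections, and we show why each is needed.

## 1 Introduction

In a multi-armed bandit problem, a learner repeatedly picks an arm and sees the reward of that arm alone. *Lipschitz bandits* make very large arm sets manageable by assuming that nearby arms have similar rewards. A uniform grid is optimal in the worst case. *Adaptive discretization* does better when few arms are nearly optimal, by refining the grid only around them.

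Podimata and Slivkins (2021), henceforth PS, brought adaptive discretization to adversarial rewards. Their analysis runs through some twenty lemmas and follows each region from activation to deactivation. We show that most of this bookkeeping can be avoided.

**Problem Statement: Adversarial Lipschitz Bandits.** The arms form a metric space $(\mathcal A,\mathcal D)$ with $\mathcal D\le1$, covering dimension at most $d$, where $d\ge1$, and doubling constant $C\ge2$. The horizon is $T\ge2$. An oblivious adversary fixes random reward functions $g_1,\dots,g_T:\mathcal A\to[0,1]$, independent across rounds. Only their means $\mu_t=\mathbb E g_t$ must be $1$-Lipschitz. In round $t$ the algorithm plays $x_t$ and observes $g_t(x_t)$.

Let $G_t=\sum_{s\le t}g_s$ and $M_t=\sum_{s\le t}\mu_s$, and let $G_t^\star,M_t^\star$ be their suprema over the arms. The regret and the adversarial gap are
$$R(T)=G_T^\star-\sum_{t\le T}g_t(x_t),\qquad \mathtt{AdvGap}_t(x)=\frac{G_t^\star-G_t(x)}{t}.$$

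**Our Results.** We reprove Theorem 3.1 of PS: with high probability, their algorithm has regret $\widetilde O(T^{(z+1)/(z+2)})$ without knowing $z$. We cover general parameter sequences, randomized rewards and general metric spaces.

**Adversarial Zooming Dimension.** As in PS, an arm $x$ is *inclusively $\varepsilon$-optimal* if
$$\mathtt{AdvGap}_t(x)<30\,\varepsilon\ln T\,\sqrt{d\ln(CT)}\quad\text{for some round }t>\varepsilon^{-2}/9. \tag{1.1}$$
Let $\mathcal A_\varepsilon$ consist of all such arms in a *representative set*. This may be any set containing the representative arms of the tree nodes in Section 2. Given a multiplier $\gamma>0$, the dimension $z$ is the infimum of all $z'\ge0$ such that, for every $\varepsilon\in(0,1]$, the set $\mathcal A_\varepsilon$ can be covered by $\gamma\varepsilon^{-z'}$ sets of diameter at most $\varepsilon$.

**Challenges and Techniques.** There are two main difficulties. First, a region inherits data from its coarser ancestors, which biases its estimate. We bound this bias by sorting the rounds according to which zoom-in test failed. One harmonic sum then replaces the zooming invariant and the lifespan estimates.

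Second, one must count the regions. We observe that the zoom-in rule limits their number directly: a region of diameter $L$ can be refined only while there are at most $16TL^2$ regions in total. This replaces the probability-mass lemma and both "adversarial activation" arguments of PS.

**Remarks.** The printed theorem needs the following corrections.

*(a) The benchmark.* If infinitely many arms carry independent fair coins, then $G_T^\star=T$ almost surely and every algorithm has expected regret $T/2$. So the empirically best arm must be controlled. PS condition on an event that controls it, but this event does not follow from Lipschitz means. We make the requirement explicit: with probability at least $1-T^{-2}/2$,
$$G_t^\star\le M_t^\star+5\sqrt{dt}\,\ln T\quad\text{for all }t\le T. \tag{1.2}$$
This holds for deterministic rewards, for rewards whose realizations are $1$-Lipschitz, and whenever there are at most $T^{d\ln T}$ arms (Appendix A). Our proof uses nothing about $G_t^\star$ except (1.2) and $G_t^\star\le t$. It therefore applies to *every* instance if regret and gaps are measured against $M_t^\star$, or against a fixed set of at most $T^{d\ln T}$ arms.

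*(b) The tuning.* The printed exploration probability exceeds $1$ in the first round. We cap the parameters and take a running minimum, so that they meet the theorem's own hypotheses.

*(c) The doubling constant.* The printed bound has a factor $C^{1/(z+2)}$. We prove it for the original zooming step when $C\le\ln^3T$, and for every $C$ if only one region is refined per round. For the original step and unrestricted $C$ we obtain $C^{1/2}$, and we show that the printed factor fails (Appendix C).

### 1.1 Related Work

**Lipschitz Bandits.** Adaptive discretization for stochastic rewards, and the use of covering numbers to count refined regions, come from Kleinberg, Slivkins and Upfal (2008) and Bubeck et al. (2011). The algorithm and the dimension studied here are due to PS. We also keep two ideas from their analysis: the confidence bonus pays for the inherited bias, and a refined region has large weight and hence small gap.

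The closest later work is by Liu, Chen and Huang (2026), who extend the algorithm to delayed feedback. They use fixed learning rates and note that the instantaneous zoom-in test then follows from the aggregate one. Their adversarial theorem requires $z$ to be known and bounds expected regret for deterministic rewards on the cube. Its proof retains a greedy count of the nodes, and its bound has the factor $C^{1/2}$. Héliou et al. (2021) analyze piecewise-constant strategies on a fixed underlying space, a viewpoint we also take. They refine on a preset schedule and obtain worst-case rates.

**Adversarial Bandits.** Lemmas B.3 and B.4 adapt the analysis of EXP3.P (Auer et al., 2002). We follow Bubeck and Cesa-Bianchi (2012, Chapter 3), including their use of a potential that is monotone in the learning rate.

### 1.2 Paper Organization

Section 2 recalls the algorithm, Section 3 states the theorem, and Section 4 outlines the proof. The full proof is in Appendix B, using the tools in Appendix A. Appendix C gives the example for correction (c), and Appendix D treats general metric spaces.

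## 2 The Algorithm: Adversarial Zooming

We describe the algorithm on $([0,1]^d,\ell_\infty)$, where $C=2^d$. The *zooming tree* consists of the dyadic subcubes down to depth $H=\lfloor\log_2T\rfloor$, with boundaries assigned so that the children of each node partition it. A node $u$ has edge length $L(u)$ and a representative arm $\mathtt{repr}(u)\in u$ fixed in advance. (Representatives may also vary with the round.) Let $N$ be the number of leaves. We use only two properties of this tree.

* **(T1)** Each node has at most $C$ children, $H\le2\ln T$, and $C,N\le T^{2d}$. The number $L(u)\le1$ bounds the diameter of $u$ and depends only on its depth. Leaves have $L(u)<2/T$.
* **(T2)** Each non-leaf node $u$ contains a fixed *anchor* $a(u)$ in the representative set. Anchors of distinct nodes at the depth of $u$ are more than $L(u)/4$ apart.

On the cube, let $a(u)$ be a representative of the child in the lowest corner of $u$.

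The algorithm maintains a partition $A_t$ of the arms into *active nodes*. Write $k_t=|A_t|$ and $\kappa=1+4\log_2T$. The parameters $\beta_t,\tilde\beta_t,\gamma_t,\eta_t\in(0,\frac12]$ are determined before round $t$. Initially only the root is active, with weight $w_{1,\eta}=1$ for every $\eta>0$.

> **Round $t$.**
> 1. Let $p_t$ be the distribution on $A_t$ proportional to $w_{t,\eta_t}$, and let $\pi_t=(1-\gamma_t)p_t+\gamma_t/k_t$.
> 2. Draw $U_t\sim\pi_t$ and play $x_t=\mathtt{repr}(U_t)$.
> 3. For all $u\in A_t$ and all $\eta$, set
> $$\hat g_t(u)=\frac{g_t(x_t)\mathbf 1\{u=U_t\}+\kappa\beta_t}{\pi_t(u)},\qquad w_{t+1,\eta}(u)=w_{t,\eta}(u)\,e^{\eta\hat g_t(u)}.$$
> 4. Apply the zoom-in rule to obtain $A_{t+1}$.

For an arm $x$, let $\pi_t(x)$, $\hat g_t(x)$ and $L_t(x)$ refer to the node of $A_t$ containing $x$. Put
$$\widehat G_t(x)=\sum_{s\le t}\hat g_s(x),\qquad B_t(x)=\sum_{s\le t}\frac{\beta_s}{\pi_s(x)}.$$
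Both functions are constant on each node of $A_t$, so we also evaluate them on these nodes and their descendants.

**The Zoom-In Rule.** Call $u\in A_t$ *ready* if it passes both the instantaneous and the aggregate test:
$$\tilde\beta_t+\beta_t/\pi_t(u)\le e^{L(u)}-1, \tag{2.1}$$
$$B_t(u)+1/\beta_t\le t\,L(u). \tag{2.2}$$
Zooming in on $u$ replaces it by its children, which share its weight in proportion to their numbers of leaves. On the cube this is the equal split of PS. A leaf always fails (2.2), so truncating the tree has no effect on the algorithm.

In *simultaneous mode*, as in PS, the algorithm zooms in on all ready nodes. In *single mode*, it zooms in on one ready node, if there is any. We analyze both at once, setting $J=C$ in simultaneous mode and $J=1$ in single mode.

## 3 Our Results

**Parameters.** We assume that $\beta_t$ and $\eta_t$ are non-increasing and that
$$\eta_t\le\beta_t\le\frac{\gamma_t}{k_t},\qquad \eta_t(1+\kappa\beta_t)\le\frac{\gamma_t}{k_t},\qquad \sum_{s\le t}\tilde\beta_s\le\frac{24}{\beta_t}. \tag{3.1}$$
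The first two conditions are those of PS. The third is implied by their requirement that $\tilde\beta$ decrease and satisfy $\int_t^{t'}\tilde\beta\le1/\beta_{t'}-1/\beta_t$.

The *tuned* parameters are those of PS, with correction (b):
$$\beta_t=\tilde\beta_t=\eta_t=\min_{s\le t}\,\min\left\{\sqrt{\frac{2\ln(k_sT^3)\ln(Ck_s)}{s\,k_s\,d\ln^2T}},\ \frac1{(2\kappa+2)k_s}\right\},\qquad\gamma_t=(\kappa+1)k_t\beta_t. \tag{3.2}$$
They satisfy (3.1), and only the third condition needs checking. For $T\ge3$, the bound $\ln C\le2d\ln T$ gives $s\beta_s^2\le2(3+\ln k_s)(2+\ln k_s)/k_s\le12$. Hence $\sum_{s\le t}\beta_s\le2\sqrt{12t}\le24/\beta_t$. For $T=2$ the condition is trivial.

**Regret Bounds.** As in PS, there is a raw bound, a tuned bound and a final bound.

**Theorem 3.1.** *Assume (1.2) and the parameter conditions above, and let $K=|A_T|$. In either mode, with probability at least $1-T^{-2}$,*
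$$R(T)\le O(\ln T)\Big(\sqrt{dT}+\frac{\ln C}{\eta_T}+\sum_{t\le T}\gamma_t\Big). \tag{3.3}$$
*With the tuning (3.2), on the same event and for all multipliers $\gamma>0$ at once,*
$$R(T)\le O\big(\sqrt{TK}\big)\,\ln^2T\,\sqrt{d\ln(TK)\ln(CK)}, \tag{3.4}$$
$$R(T)\le O\big(T^{\frac{z+1}{z+2}}\big)\;d^{1/2}\,(\gamma C)^{\frac1{z+2}}\;J^{\frac z{2z+4}}\ln^{3.5}T. \tag{3.5}$$

Bound (3.3) implies the raw bound of PS, and (3.4) is their tuned bound. Their final bound is (3.5) with $\ln^5T$ in place of $J^{z/(2z+4)}\ln^{3.5}T$. It follows in single mode for every $C$, and in simultaneous mode for $C\le\ln^3T$.

## 4 Regret Analysis (Outline)

Since $R(T)\le T$, the theorem is trivial for bounded $T$. From here on, including the appendices, we assume $\ln T>36$.

**Part I: Properties of the Zoom-In Rule.** Both facts in this part are deterministic. The inherited diameter $\sum_{s\le t}L_s(x)$ is at most $O(\ln T)\,(B_t(x)+1/\beta_t)$ (Lemma B.1). Under the tuning, a node $u$ can be ready only when $k_t\le16\,t\,L(u)^2$ (Lemma B.2).

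**Part II: Multiplicative Weights.** The selection rule is ordinary exponential weights on the $N$ leaves, and zooming leaves their weights unchanged. The usual potential argument compares the algorithm's reward with $\max_x\widehat G_T(x)$ (Lemma B.3).

**Part III: From Estimated to Expected Rewards.** The bonus $\kappa B_t$ absorbs both the sampling error and the inherited diameter. This yields one two-sided bound on $\widehat G_t-M_t$ for all arms and rounds (Lemma B.4). Its lower half gives (3.3) and (3.4).

**Part IV: The Final Regret Bound.** For a ready node, (2.2) bounds every error term by a multiple of $tL(u)$, so its anchor is nearly optimal (Lemma B.5). The definition of $z$ then limits the growth of $k_t$ caused by large nodes, and Lemma B.2 limits the growth caused by small ones.

## 5 Conclusion

The aggregate test does most of the work in adversarial zooming. When it fails, it bounds the discretization error. When it holds, it bounds the estimation error and the number of active nodes. Reading it in these two ways removes the need to follow individual nodes over time, and may help with the contextual version that PS leave open.

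## Appendix A. Probability Tools

We use Markov's inequality and the bound $e^y\le1+y+y^2$ for $y\le1$, which gives $e^y\le1+2y$ on $[0,1]$. We also use Hoeffding's inequality: a sum of $t$ independent $[0,1]$-valued variables deviates from its mean by more than $y$ with probability at most $2e^{-2y^2/t}$.

Fix a set $X$ of at most $T^{d\ln T}$ arms. By a union bound, with probability at least $1-T^{-3}$,
$$|G_t(x)-M_t(x)|\le\sqrt{dt}\,\ln T\quad\text{for all }x\in X,\ t\le T. \tag{A.1}$$
This gives (1.2) when the benchmark ranges over $X$. If the realized rewards are $1$-Lipschitz, let $X$ contain one arm from each leaf. Then $G_t^\star\le\max_XG_t+2$, and (1.2) follows again.

## Appendix B. Regret Analysis (Details)

Let $\mathbb E_t$ denote expectation given the history before round $t$. Put $\Lambda=\ln N+8\ln T$. By (T1),
$$\ln N\le2\ln T\cdot\min\{\ln C,\,d\}\le2\ln T\sqrt{d\ln C}. \tag{B.1}$$

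### B.1 Properties of the Zoom-In Rule

**Lemma B.1 (Inherited Diameter).** *For every arm $x$ and round $t$,*
$$\sum_{s\le t}L_s(x)\le(2+\ln T)\,B_t(x)+\frac{3\ln T}{\beta_t}.$$

*Proof.* In each round $s\le t$, the active node containing $x$ falls under one of three cases.

* It fails (2.1). Then $L_s(x)\le e^{L_s(x)}-1<\tilde\beta_s+\beta_s/\pi_s(x)$. These rounds contribute at most $24/\beta_t+B_t(x)$.
* It fails (2.2). Then $L_s(x)<(B_t(x)+1/\beta_t)/s$, because $B_s(x)+1/\beta_s$ increases with $s$. These rounds contribute at most $(1+\ln T)(B_t(x)+1/\beta_t)$.
* It is ready. Then some node is zoomed in on in round $s$. Every node zoomed in on before round $t$ is a proper ancestor of a node of $A_t$. Since $k_t\le1/(2\beta_t)$, there are at most $Hk_t+1\le(1+\ln T)/\beta_t$ such rounds, each contributing at most $1$.

Add the three contributions and use $26+2\ln T\le3\ln T$. ∎

**Lemma B.2 (Number of Active Nodes).** *Assume (3.2) and $C\le T$. If $u$ is ready in round $t$, then $k_t\le\min\{T,\ 16\,t\,L(u)^2\}$.*

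*Proof.* By (3.1) and (2.2), $k_t\le1/\beta_t\le tL(u)\le T$. As $k_t,C\le T$, the tuning gives $\beta_t^2\le16/(tk_t)$. Hence $tk_t/16\le1/\beta_t^2\le t^2L(u)^2$. ∎

### B.2 Properties of the Selection Rule

With $\ell$ ranging over leaves, every $u\in A_t$ satisfies
$$w_{t,\eta}(u)=\frac1N\sum_{\ell\subseteq u}e^{\eta\widehat G_{t-1}(\ell)}. \tag{B.2}$$
This holds initially and is preserved by the update. Zooming preserves it too, since all terms of the sum are equal. Also, (3.1) gives
$$0\le\eta_t\hat g_t(u)\le\frac{\gamma_t}{k_t\pi_t(u)}\le1. \tag{B.3}$$

**Lemma B.3 (Multiplicative Weights).** *With probability at least $1-T^{-3}$,*
$$\max_x\widehat G_T(x)-\sum_{t\le T}g_t(x_t)\le\frac{\ln N}{\eta_T}+6\ln T+(4\kappa+6)\sum_{t\le T}\gamma_t.$$

*Proof.* Let $\Phi_t(\eta)=\frac1\eta\ln\big(\frac1N\sum_\ell e^{\eta\widehat G_t(\ell)}\big)$. This is the logarithm of a power mean, so it is non-decreasing in $\eta$. Since $\Phi_0=0$ and $\eta_t$ is non-increasing,
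$$\max_x\widehat G_T(x)-\frac{\ln N}{\eta_T}\le\Phi_T(\eta_T)\le\sum_{t\le T}\big(\Phi_t(\eta_t)-\Phi_{t-1}(\eta_t)\big).$$
Put $\xi_t=\eta_t\hat g_t(U_t)$. By (B.2), (B.3) and $p_t\le(1+2\gamma_t)\pi_t$, the $t$-th term equals
$$\begin{aligned}\frac1{\eta_t}\ln\sum_{u\in A_t}p_t(u)e^{\eta_t\hat g_t(u)}
&\le(1+2\gamma_t)\sum_{u\in A_t}\pi_t(u)\hat g_t(u)\big(1+\eta_t\hat g_t(u)\big)\\
&\le(1+2\gamma_t)\big(g_t(x_t)+\xi_t+2\kappa\beta_tk_t\big)\\
&\le g_t(x_t)+2\xi_t+(4\kappa+2)\gamma_t.\end{aligned}$$
By (B.3), $\xi_t\in[0,1]$ and $\mathbb E_t\xi_t\le\gamma_t$, so $\mathbb E_te^{\xi_t}\le e^{2\gamma_t}$. Markov's inequality gives $\sum_t\xi_t\le2\sum_t\gamma_t+3\ln T$ with probability at least $1-T^{-3}$. ∎

### B.3 From Estimated to Expected Rewards

**Lemma B.4 (Confidence Bounds).** *With probability at least $1-2T^{-3}$, for all arms $x$ and rounds $t$,*
$$-\frac\Lambda{\beta_t}\ \le\ \widehat G_t(x)-M_t(x)\ \le\ 2\kappa B_t(x)+\frac\Lambda{\beta_t}.$$

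*Proof.* Fix $x$ and drop it from the notation. Let $Y_t=\hat g_t-\kappa\beta_t/\pi_t$ and $m_t=\mathbb E_tY_t$. Then $m_t$ is the mean reward of the representative of the active node containing $x$, so $|m_t-\mu_t|\le L_t$. Moreover, $0\le\beta_tY_t\le1$ and $\mathbb E_tY_t^2\le1/\pi_t$. For each sign $\sigma=\pm1$, it follows that
$$\mathbb E_te^{\sigma\beta_tY_t}\le\exp\big(\sigma\beta_tm_t+\beta_t^2/\pi_t\big).$$
Let $S_t=\sigma\sum_{s\le t}(Y_s-m_s)-B_t$. Then $\mathbb Ee^{\beta_1S_1}\le1$. For $t\ge2$, using $\beta_t\le\beta_{t-1}$,
$$\mathbb E_te^{\beta_tS_t}\le e^{\beta_tS_{t-1}}\le1+e^{\beta_{t-1}S_{t-1}}.$$
Thus $\mathbb Ee^{\beta_tS_t}\le T$, and $\beta_tS_t\le\ln(NT^5)$ except with probability $1/(NT^4)$.

The variable $S_t$ depends on $x$ only through its leaf, so we take a union bound over $N$ leaves, $T$ rounds and two signs. Together with Lemma B.1, this gives
$$\big|\widehat G_t-\kappa B_t-M_t\big|\le B_t+\frac{\ln(NT^5)}{\beta_t}+\sum_{s\le t}L_s\le(3+\ln T)B_t+\frac\Lambda{\beta_t}.$$
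Finally, $3+\ln T\le\kappa$. ∎

### B.4 Regret Bounds

We work on the event where (1.2), Lemmas B.3 and B.4, and (A.1) for the at most $HN$ anchors all hold. Its probability is at least $1-T^{-2}/2-4T^{-3}\ge1-T^{-2}$.

**Proof of (3.3).** By (1.2) and Lemma B.4,
$$G_T^\star\le\max_x\widehat G_T(x)+\Lambda/\beta_T+5\sqrt{dT}\ln T.$$
Apply Lemma B.3, and use $\eta_T\le\beta_T$ and $\Lambda=O(\ln T\ln C)$. ∎

**Proof of (3.4).** As $k_t$ is non-decreasing, the tuning gives
$$\sum_{t\le T}\gamma_t=O\Big(\sqrt{TK\ln(TK)\ln(CK)}\Big),\qquad\frac1{\beta_t}\le\sqrt{\frac{t\,k_t\,d\ln T}{\ln C}}+(2\kappa+2)k_t. \tag{B.4}$$
Substitute these into (3.3). Every resulting term is within (3.4), except possibly a term $y=O(K\ln^2T\ln C)$ coming from the cap. Since $R(T)\le T$, we may replace it by $\min\{T,y\}\le\sqrt{Ty}$, which is also within (3.4). ∎

**Lemma B.5 (Gap of a Ready Node).** *Assume (3.2). On the event above, if $u$ is ready in round $t$, then $a(u)$ is inclusively $L(u)/4$-optimal.*

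*Proof.* Write $L=L(u)$ and $a=a(u)$. We first show that
$$M_t^\star-M_t(a)\le3\Lambda\,tL. \tag{B.5}$$
As $3\Lambda\ge2\kappa+4$, this is trivial if $L>1/(2\kappa+4)$. Otherwise, (2.1) gives $\pi_t(u)\ge\beta_t/(2L)\ge(\kappa+2)\beta_t$. Uniform exploration accounts for only $(\kappa+1)\beta_t$ of this. Hence $p_t(u)\ge\beta_t$, and $\beta_t\ge1/T$ by (2.2).

For any arm $y$, (B.2) now yields
$$1/T\le p_t(u)\le N\exp\big(\beta_t\,(\widehat G_{t-1}(a)-\widehat G_{t-1}(y))\big).$$
Adding round $t$ by means of (B.3), we get $\widehat G_t(y)-\widehat G_t(a)\le(\ln(NT)+1)/\beta_t\le\Lambda/\beta_t$. Lemma B.4 and (2.2) then give
$$M_t(y)-M_t(a)\le2\kappa B_t(u)+3\Lambda/\beta_t\le3\Lambda\,tL,$$
which proves (B.5).

Next, (2.2) implies $tL\ge t\beta_t+1/\beta_t\ge2\sqrt t$. In particular $t>\varepsilon^{-2}/9$ for $\varepsilon=L/4$. By (1.2) and (A.1), passing from means to realized rewards in (B.5) costs at most $6\sqrt{dt}\ln T\le3\,tL\sqrt d\ln T$. Using (B.1),
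$$\mathtt{AdvGap}_t(a)\le L\sqrt d\,\ln T\,\big(6\sqrt{\ln C}+27\big)<7.5\,L\ln T\sqrt{d\ln(CT)}.$$
The last step uses $27<4.5\sqrt{\ln T}$ and Cauchy–Schwarz, with $6^2+4.5^2=7.5^2$. This is (1.1). ∎

**Proof of (3.5).** We may assume $z<\infty$. Then $\gamma\ge1$, because $\mathcal A_1$ is nonempty. We may also assume $C\le T$, since otherwise the bound exceeds $T$. By continuity, the covering bound defining $z$ holds at $z$ itself.

Fix $r>0$. Call a node *small* if $L(u)\le r$, and *large* otherwise.

By Lemma B.5, the anchors of the nodes zoomed in on at a given depth lie in $\mathcal A_{L/4}$, where $L$ is their common value of $L(u)$. By (T2), a set of diameter at most $L/4$ contains at most one of them. Summing over depths, at most $H\gamma(r/4)^{-z}$ large nodes are ever zoomed in on.

Consider the last round $t$ in which a small node is zoomed in on. Lemma B.2 gives $k_t\le16Tr^2$, so $k_{t+1}\le16JTr^2+C$ in either mode. (If there is no such round, take $t=0$.) Afterwards only large nodes are zoomed in on, and each adds at most $C$ active nodes. Therefore
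$$K\le16JTr^2+C+HC\gamma\,(r/4)^{-z}.$$
Choose $r=4\,(\gamma C/(JT))^{1/(z+2)}$. Then $JT(r/4)^2$ and $C\gamma(r/4)^{-z}$ both equal
$$K_0=(JT)^{\frac z{z+2}}(\gamma C)^{\frac2{z+2}}\ge C,$$
so $K=O(K_0\ln T)$. Lemma B.2 also gives $K\le CT\le T^2$. Thus (3.4) reads $R(T)=O(\sqrt{dTK}\,\ln^3T)$, and (3.5) follows. ∎

## Appendix C. An Example for Simultaneous Zooming

This appendix justifies correction (c) and is not used in the proof of Theorem 3.1.

**Proposition C.1.** *In simultaneous mode with tuning (3.2), there is no absolute constant $c$ such that, on every cube instance,*
$$R(T)\le c\,T^{\frac{z+1}{z+2}}d^{1/2}(\gamma C)^{\frac1{z+2}}\ln^5T\quad\text{with probability at least }1-T^{-2}.$$

*Proof.* Let $d$ be large, $n=2^{d^2}$ and $T=d^{10}4^dn$, so that $\ln T=\Theta(d^2)$. Let $g_t\equiv0$ for $t\le T/2$. Afterwards, let $g_t(x)$ be the first coordinate of $x$. During the first half, symmetry makes $\pi_t$ uniform and keeps all active nodes at one depth.

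Suppose this depth is at most $d$ in round $t=T/2$. Then $k_s\le n$ and $\beta_s\le4/\sqrt{sk_s}$ for $s\le t$, so $B_t\le8\sqrt{nT}$. Also $1/\beta_t=O(\sqrt{nT}\ln T)$ by (B.4). Lemma B.1 gives $2^{-d}T=O(d^4\sqrt{nT})$, contradicting $2^{-d}T=d^5\sqrt{nT}$.

So depth $d+1$ is reached, with $k=2^dn$ active nodes. By Lemma B.2 no further zooming occurs, because $16T\cdot4^{-d-1}=4d^{10}n<k$. In the second half, (B.4) gives $\gamma_t=\Omega(\sqrt{k/T})$, and half of the nodes have reward at most $1/2$. Hence
$$\mathbb E R(T)=\Omega\big(T\,2^{-d/2}d^{-5}\big).$$
For $\gamma=2^d$ we have $z\le d$. The proposed bound would then imply $\mathbb ER(T)\le T\,2^{-d}\,\mathrm{poly}(d)$, a contradiction. ∎

## Appendix D. Extension to Arbitrary Metric Spaces

PS sketch this extension using a directed acyclic graph of balls. For our proof it suffices to build a tree of nested partitions satisfying (T1) and (T2), and a standard net tree does so.

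Suppose $\mathcal A$ can be covered by $\gamma_0\varepsilon^{-d}$ sets of diameter at most $\varepsilon$, for all $\varepsilon\in(0,1]$. As in PS, $\gamma_0$ is treated as a constant, so we may assume $T\ge4\gamma_0$. We use the doubling constant as in their Appendix E: every ball of radius $r$ can be covered by $C$ sets of diameter at most $r/2$.

Let $H=\lfloor\log_2T\rfloor+2\le2\ln T$. Choose $P_0\subseteq\dots\subseteq P_H$, where $P_h$ is a maximal set of arms with pairwise distances greater than $2^{-h}$. Then $P_0$ is a single point. Link each arm to a nearest point of $P_H$, and each point of $P_{h+1}$ to a nearest point of $P_h$.

For $p\in P_h$, the depth-$h$ node $u$ consists of all arms whose chain of links passes through $p$ at level $h$. It contains $p$ and lies within distance $2\cdot2^{-h}$ of $p$. Set
$$L(u)=\min\{1,\,4\cdot2^{-h}\},\qquad\mathtt{repr}(u)=a(u)=p.$$
Then (T2) holds, and leaves have $L(u)<2/T$. The children of $u$ correspond to points more than $2^{-h-1}$ apart in a ball of radius $2^{-h}$, so there are at most $C$ of them. Also $N=|P_H|\le\gamma_0(4T)^d\le T^{2d}$.

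Finally, no node has more than $N$ children. So if $C>T^{2d}$, we may replace $C$ by $T^{2d}$ throughout, including in the tuning, which only strengthens the bounds. This gives (T1), and Appendix B applies without change.
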